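# A SHORT CONVERGENCE PROOF AND A CORRECTION FOR AN INERTIAL HYBRID PROJECTION METHOD FOR SPLIT COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*We give a short proof of the strong convergence theorem of Mouktonglang and Suparatulatorn for the split common fixed point problem of demicontractive operators in real Hilbert spaces. One Pythagorean inequality yields boundedness, convergence and the identity of the limit, and the weak topology is not used. Like the original, the proof needs the sets onto which the method projects to be convex. This is not automatic: a planar example shows that the theorem, read literally, fails without it. Convexity always holds if the tolerance is added to squared distances. For the unmodified method without convexity, we characterize the infinite runs that converge to the asserted limit.*

**Keywords:** split common fixed point problem, demicontractive operator, hybrid projection method, inertial method, counterexample.

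**MSC2020:** 47J25, 47H10, 65K10.

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, with adjoint $A^*$. Consider operators $S_i$ on $\mathcal H_1$ and $T_j$ on $\mathcal H_2$, indexed by $I_1=\{1,\dots,s\}$ and $I_2=\{1,\dots,t\}$. The split common fixed point problem (SCFPP) asks for a point of

$$\Omega:=\Big\{x\in\bigcap_{i\in I_1}Fix(S_i):\ Ax\in\bigcap_{j\in I_2}Fix(T_j)\Big\}.\tag{1}$$

The problem goes back to Censor and Segal [3], and Yao et al. [12] treated it with selection techniques. Mouktonglang and Suparatulatorn [5] combined selection with the inertial step of Polyak [7] and the hybrid method of Nakajo and Takahashi [6]. Their main theorem [5, Theorem 3.1] asserts, for demicontractive operators satisfying a demiclosedness condition, that the iterates converge strongly to the solution nearest to the starting point $x_1$. Its proof passes through asymptotic regularity, weak cluster points and a weak-to-strong convergence lemma from [4].

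That statement needs a qualification. In [5], projections are defined only onto closed convex sets, and convexity is inferred from a lemma of [4] about squared distances. The sets of the algorithm, however, are defined by unsquared distances and need not be convex. If one simply takes nearest points in them, the theorem is false (Example 4.1).

We prove the theorem whenever its projections are defined in the sense of [5], with no further restriction on the operators or parameters. The same proof needs no convexity assumption for the squared form of the sets (Theorem 3.1). It also covers every remaining infinite run of the unmodified method for which the conclusion is true (Corollary 3.1).

Replacing weak compactness by a Cauchy estimate on nested sets is a known idea. Su et al. [8] used it for the monotone hybrid method. The closest arguments to ours are those of Bauschke et al. [1] and Uba [11] for versions of the shrinking projection method [10]. The former also supplies the notion of a fixed-point closed operator. The latter allows bounded inertia and a vanishing tolerance in squared form.

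Those two papers concern different algorithms. In Hilbert space terms, they start from a target set known to be closed and convex, and derive their estimates from the projection property of the iterates. Here a single inequality is read directly from the definition of the sets $Q_n$, and it produces the nearest solution along with the convergence. The projection property enters only in one short induction.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. An arrow $\to$ denotes convergence in norm. We write $P_Cx$ for the point of $C\subset\mathcal H$ nearest to $x$, whenever there is exactly one such point.

**Definition 2.1.** *For $k\in[0,1)$, an operator $T:\mathcal H\to\mathcal H$ is $k$-demicontractive if $\|Tx-q\|^2\le\|x-q\|^2+k\|x-Tx\|^2$ for all $x\in\mathcal H$ and $q\in Fix(T)$. After expanding the left side, this reads*

$$2\langle x-Tx,\,x-q\rangle\ge(1-k)\|x-Tx\|^2.\tag{2}$$

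**Definition 2.2.** [1] *An operator $T$ is fixed-point closed if $u_n\to u$ and $u_n-Tu_n\to0$ imply $Tu=u$.*

Demiclosedness of $I-T$ at zero, which is assumed in [5], requires the same implication for all weakly convergent $\{u_n\}$. It therefore implies that $T$ is fixed-point closed.

The only result quoted in the proof of Theorem 3.1 is the projection theorem.

**Lemma 2.1.** [9] *If $C\subset\mathcal H$ is nonempty, closed and convex, then $P_Cx$ exists for every $x\in\mathcal H$, and $\langle x-P_Cx,\,P_Cx-v\rangle\ge0$ for all $v\in C$.*

## 3. Main result

In this section $\Omega\neq\emptyset$, each $S_i$ is $\beta_i$-demicontractive, each $T_j$ is $\mu_j$-demicontractive, and all these operators are fixed-point closed. Put $\beta=\max_i\beta_i$ and $\mu=\max_j\mu_j$.

---

**Algorithm 3.1**

**Initialization:** Take $x_0,x_1\in\mathcal H_1$, a bounded real sequence $\{\theta_n\}$, numbers $\eta_n\ge0$ with $\eta_n\to0$, and $0<\gamma\le\min\{1-\beta,1-\mu\}$. Put $Q_0=\mathcal H_1$. For $n=1,2,\dots$ proceed as follows.

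**Step 1.** Put $z_n=x_n+\theta_n(x_n-x_{n-1})$. Let $a_n$ be a vector of largest norm among the $(I-S_i)z_n$, $i\in I_1$, and $b_n$ one of largest norm among the $(I-T_j)Az_n$, $j\in I_2$.

**Step 2.** Put $y_n=a_n+A^*b_n$ and $r_n=(\|a_n\|^2+\|b_n\|^2)^{1/2}$.

**Step 3.** Put $w_n=z_n-\tau_ny_n$, where $\tau_n=\gamma r_n^2/\|y_n\|^2$ if $y_n\ne0$ and $\tau_n=0$ otherwise.

**Step 4.** Let $x_{n+1}$ be a point of $C_n\cap Q_n$ nearest to $x_1$, where

$$Q_n=\{v\in Q_{n-1}:\langle x_1-x_n,\,x_n-v\rangle\ge0\}$$

and $C_n$ is given by one of the rules

$$\text{(a)}\quad C_n=\{v\in\mathcal H_1:\|w_n-v\|\le\|z_n-v\|+\eta_n\},$$

$$\text{(b)}\quad C_n=\{v\in\mathcal H_1:\|w_n-v\|^2\le\|z_n-v\|^2+\eta_n^2\}.$$

---

Rule (a) gives the method of [5]. That method stops when $y_n=0$, in which case $z_n\in\Omega$ by Lemma 3.1 below. Letting it continue loses none of its infinite runs. The initialization in [5] also sets $C_1=\mathcal H_1$, and everything below holds with that convention as well.

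The sets $C_n$ are closed, the sets $Q_n$ are closed and convex, and $Q_1=\mathcal H_1$. The set in (b) is contained in the set in (a), and they coincide if $\eta_n=0$. The set in (b) is convex, because $\|v\|^2$ cancels from its defining inequality.

The next lemma condenses the step size computations of [5].

**Lemma 3.1.** *Under either rule, $\Omega\subset C_n$ and $\gamma r_n\le(1+\|A\|)\|w_n-z_n\|$.*

*Proof.* For $q\in\Omega$, inequality (2) gives

$$2\langle y_n,z_n-q\rangle=2\langle a_n,z_n-q\rangle+2\langle b_n,Az_n-Aq\rangle\ge\gamma r_n^2.$$

If $y_n=0$, then $r_n=0$ and $w_n=z_n$, so both assertions hold. Otherwise

$$\|w_n-q\|^2-\|z_n-q\|^2=\tau_n\big(\gamma r_n^2-2\langle y_n,z_n-q\rangle\big)\le0,$$

so $q\in C_n$. The second assertion follows from $\|w_n-z_n\|=\gamma r_n^2/\|y_n\|$ and $\|y_n\|\le(1+\|A\|)r_n$. □

**Theorem 3.1.** *In Algorithm 3.1, use either rule (b), or rule (a) under the assumption that the sets $C_n\cap Q_n$ it forms are convex. Then $\{x_n\}$ is well defined and converges strongly to $P_\Omega x_1$.*

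*Proof.* **Claim 1.** *The sequence is well defined and $\Omega\subset Q_n$ for all $n$.*

We have $\Omega\subset Q_1$. If $\Omega\subset Q_n$, then the closed convex set $C_n\cap Q_n$ contains $\Omega$ by Lemma 3.1. Lemma 2.1 then provides $x_{n+1}$ and gives $\Omega\subset Q_{n+1}$.

**Claim 2.** *The sequence converges strongly to some $p$.*

Expand $\|(x_1-x_n)+(x_n-v)\|^2$. By the definition of $Q_n$,

$$\|x_n-x_1\|^2+\|v-x_n\|^2\le\|v-x_1\|^2\qquad\text{for all }v\in Q_n.\tag{3}$$

Taking $v\in\Omega$ shows that $d_n:=\|x_n-x_1\|^2$ is bounded. For $m>n$, taking $v=x_m\in Q_{m-1}\subset Q_n$ gives $\|x_m-x_n\|^2\le d_m-d_n$. Thus $\{d_n\}$ is nondecreasing, hence convergent, and $\{x_n\}$ is a Cauchy sequence.

**Claim 3.** $p=P_\Omega x_1$.

Since $\{\theta_n\}$ is bounded, $z_n\to p$, and so $Az_n\to Ap$. Since $x_{n+1}\in C_n$,

$$\|w_n-x_{n+1}\|\le\|z_n-x_{n+1}\|+\eta_n\to0.$$

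Hence $w_n\to p$, and $r_n\to0$ by Lemma 3.1. By Step 1, $r_n$ bounds every $\|(I-S_i)z_n\|$ and every $\|(I-T_j)Az_n\|$, so fixed-point closedness gives $p\in\Omega$. Letting $n\to\infty$ in (3) yields

$$\|p-x_1\|^2+\|v-p\|^2\le\|v-x_1\|^2\tag{4}$$

for all $v\in\Omega$. Thus $p$ is the unique point of $\Omega$ nearest to $x_1$. □

**Remark 3.1.** The proof did not need to know that $\Omega$ is closed and convex. This is nevertheless true, by a standard argument (compare [2]). For demicontractive $T$, the set $Fix(T)$ consists of those $q$ that satisfy the affine inequality (2) for every $x$, as the choice $x=q$ shows. Hence $P_\Omega x_1$ also exists in the next statement.

**Corollary 3.1.** *Let $\{x_n\}$ be any infinite sequence generated by Algorithm 3.1 with rule (a), with no convexity assumed, and put $F=\Omega\cap\bigcap_nQ_n$. If $F\ne\emptyset$, then $x_n\to P_Fx_1$. Moreover, $x_n\to P_\Omega x_1$ if and only if $P_\Omega x_1\in Q_n$ for all $n$.*

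*Proof.* Each $Q_n$ is closed and contains $x_m$ for all $m>n$. So the limit of $\{x_n\}$, if it exists, lies in every $Q_n$. This proves the "only if" part.

Claims 2 and 3 used the inclusion $\Omega\subset Q_n$ only to insert $v\in\Omega$ in (3). If $F\neq\emptyset$, insert $v\in F$ instead. We obtain $x_n\to p\in\Omega$, hence $p\in F$, and (4) holds for all $v\in F$. Thus $p=P_Fx_1$. If $P_\Omega x_1\in F$, then $P_Fx_1=P_\Omega x_1$, which proves the "if" part. □

## 4. Multiple-sets split feasibility problem

Let $U_i\subset\mathcal H_1$ and $V_j\subset\mathcal H_2$ be nonempty closed convex sets, and take $S_i=P_{U_i}$ and $T_j=P_{V_j}$. The set (1) becomes

$$\Phi:=\Big\{x\in\bigcap_{i\in I_1}U_i:\ Ax\in\bigcap_{j\in I_2}V_j\Big\}.$$

For a nonempty closed convex set $U$, Lemma 2.1 gives

$$\langle x-P_Ux,\,x-q\rangle\ge\|x-P_Ux\|^2\qquad\text{for all }q\in U,\tag{5}$$

so $P_U$ is $0$-demicontractive. The function $\|x-P_Ux\|=\operatorname{dist}(x,U)$ is convex and continuous, hence weakly lower semicontinuous, so $I-P_U$ is demiclosed at zero. These operators therefore satisfy both our hypotheses and those of [5]. Theorem 3.1 specializes as follows.

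**Theorem 4.1.** *Let $\Phi\ne\emptyset$, and apply Algorithm 3.1 with $S_i=P_{U_i}$, $T_j=P_{V_j}$ and $0<\gamma\le1$. Under rule (b), or under rule (a) with convex sets $C_n\cap Q_n$, the sequence $\{x_n\}$ converges strongly to $P_\Phi x_1$.*

The following example shows that the convexity assumption for rule (a) cannot be dropped, either here or in Theorem 3.1. It satisfies all the stated hypotheses of [5, Theorems 3.1 and 4.1]. Every nearest point exists and is unique, and the stopping test $y_n=0$ is never met.

**Example 4.1.** Let $\mathcal H_1=\mathcal H_2=V_1=\mathbb R^2$, $A=I$, $t=1$, $s=3$, and

$$U_1=\{v:v_1\ge13\},\qquad U_2=\{v:v_1+v_2\ge17\},\qquad U_3=\{v:v_2\le-4\}.$$

Use rule (a) with

$$x_0=x_1=0,\qquad\gamma=\tfrac12,\qquad(\eta_1,\eta_2,\eta_3)=(7,\tfrac92,2),\qquad\theta_3=4,$$

and all other $\eta_n$ and $\theta_n$ equal to zero. *Then $P_\Phi x_1=(21,-4)$, but $x_n\to(22,-4)$.*

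*Proof.* Every $v\in\Phi$ has $v_2\le-4$ and $v_1\ge17-v_2\ge21$. Since $(21,-4)\in\Phi$, this point is $P_\Phi x_1$. Throughout, $b_n=0$, and $w_n$ is the midpoint of $z_n$ and its projection onto a farthest $U_i$.

*Iteration 1.* The distances from $z_1=0$ to $U_1,U_2,U_3$ are $13$, $17/\sqrt2$ and $4$. Hence $w_1=(\frac{13}2,0)$. As $\eta_1\ge\|w_1\|$, we have $C_1=\mathbb R^2$ and $x_2=0$.

*Iteration 2.* Again $z_2=0$ and $w_2=(\frac{13}2,0)$, and $Q_2=\mathbb R^2$. Every $v\in C_2$ satisfies

$$\tfrac{13}2-v_1\le\|w_2-v\|\le\|v\|+\tfrac92,$$

so $2\le\|v\|+v_1\le2\|v\|$. Thus $\|v\|\ge1$, with equality only for $v=(1,0)$. This point lies in $C_2$, so $x_3=(1,0)$ and $Q_3=\{v:v_1\ge1\}$.

*Iteration 3.* The distances from $z_3=(5,0)$ to $U_1,U_2,U_3$ are $8$, $6\sqrt2$ and $4$. So $U_2$ is selected, $P_{U_2}z_3=(11,6)$ and $w_3=(8,3)$. Every $v\in C_3$ satisfies

$$8-v_1\le\|w_3-v\|\le\|z_3-v\|+2\le\frac{\|z_3-v\|^2+25}{10}+2=\frac{\|v\|^2}{10}-v_1+7.$$

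Thus $\|v\|^2\ge10$. Equality forces $v_2=3$ and $\|z_3-v\|=5$, and therefore $v=(1,3)$. This point lies in $C_3\cap Q_3$, so

$$x_4=(1,3),\qquad Q_4=\{v:v_1\ge1,\ v_1+3v_2\ge10\}.$$

The point $(21,-4)$ lies in $C_3\cap Q_3$ but not in $Q_4$. By Lemma 2.1, $C_3\cap Q_3$ is therefore not convex.

*Later iterations.* Every $v\in\Phi\cap Q_4$ has $v_2\le-4$ and $v_1\ge10-3v_2\ge22$. This set contains $(22,-4)$, which is thus its point nearest to $x_1$. For $n\ge4$ the sets $C_n$ are convex. The induction of Claim 1, started at $n=4$ with $\Phi\cap Q_4$ in place of $\Omega$, shows that all further projections exist and that $F=\Phi\cap Q_4$. Corollary 3.1 gives $x_n\to(22,-4)$.

*The stopping test.* We have seen that $y_1,y_2,y_3\ne0$. For $n\ge4$ we have $z_n=x_n$, so it suffices to show that $x_n\notin\Phi$. This holds for $n=4$. Suppose it holds for some $n\geq4$. Then $y_n\ne0$, so $x_n\in Q_n\setminus C_n$, and (3) gives $\|x_n\|<\|x_{n+1}\|$.

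The points of the segment $[x_n,x_{n+1})$ lie in $Q_n$ and have smaller norm than $x_{n+1}$, so they lie outside $C_n$. By continuity, $\|w_n-x_{n+1}\|=\|x_n-x_{n+1}\|$. On the other hand, $w_n=x_n-\frac12y_n$ and (5) give

$$\|w_n-q\|^2\le\|x_n-q\|^2-\tfrac34\|y_n\|^2<\|x_n-q\|^2\qquad\text{for all }q\in\Phi.$$

Hence $x_{n+1}\notin\Phi$, which completes the induction. □

## 5. Conclusions

When the sets $C_n\cap Q_n$ are convex, strong convergence of the method of [5] follows from the projection theorem, one step size computation and inequality (3). Fixed-point closedness suffices in place of demiclosedness, and the endpoint $\gamma=\min\{1-\beta,1-\mu\}$ is allowed. Squaring the distances in $C_n$ guarantees convexity for every vanishing tolerance sequence. With the original sets, an infinite run converges to the nearest solution exactly when no $Q_n$ excludes that solution, and Example 4.1 shows that such an exclusion can occur.
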